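# PSEUDO-POTENTIALS CHARACTERIZE SELF-STABILIZING EQUILIBRIUM LEARNING UNDER ADVERSARIALLY SPARSE COMMUNICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which finite games can be learned when an adaptive adversary controls the network and must only activate every link infinitely often. Consider uncoupled rules that exchange only decisions and must converge from arbitrary internal states. They may be randomized and have unlimited memory. We prove that such a rule can reach pure Nash equilibria throughout a class of games, closed under giving an agent a dominant decision, if and only if every game in the class has a pseudo-potential. The same condition decides, game by game, whether any protocol with arbitrary messages and full knowledge of the game can tolerate any number of agents with stuck decisions. Both characterizations extend to every accuracy $\varepsilon$. When best responses are unique, the first remains valid even if the time average of play need only approach the coarse correlated equilibria. A single inertial search algorithm proves sufficiency. In $N$-agent $\delta$-near-potential games with costs in $[0,1]$ and known $\delta$, it stops at a $(\delta+\gamma)$-equilibrium after $O(N^2/\gamma^2)$ expected communication epochs, provided its local search finds improvements larger than $\delta+\gamma$ with constant probability. For finite-state rules, a pseudo-potential becomes necessary exactly when outages reach order $\log t$.

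## 1 INTRODUCTION

Sensors choosing targets, radios choosing channels and vehicles choosing routes must reach an equilibrium while hearing from one another only occasionally. Convergence proofs for such systems usually combine two hypotheses: the game has a potential or nearly has one, and information keeps flowing. Anonymous (2026) pushes the second hypothesis far, studying inertial local search in near-potential binary games over networks whose success probabilities may vanish and may depend on past play.

Two questions remain. The first is whether the potential is needed at all. With perfect observation it is not: an uncoupled rule with two periods of recall reaches a pure equilibrium, from any initial history, in every game that has one (Hart & Mas-Colell, 2006). One might expect more memory to compensate for a bad network. Jaggard et al. (2014) asked what resources such self-stabilizing rules require in asynchronous environments.

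The second question is quantitative. For a game within $\delta$ of a potential game, the standard guarantee for better-response dynamics is an error of $\delta|\mathcal X|$, where $|\mathcal X|$ is the number of joint decisions (Candogan et al., 2013). This factor is exponential in the number of binary variables. It reappears in Anonymous (2026), which gives no convergence rate.

This paper answers both questions for networks that may adapt to play and are only required to activate each link infinitely often. The main idea is that an agent cannot distinguish a neighbor who will never react from one who has not yet heard. A network can exploit this to make any successful rule follow best responses in an order of the network's choosing. We make four contributions.

**An exact characterization.** Take a class of games closed under giving an agent a dominant decision. Some uncoupled rule that exchanges only decisions learns $\varepsilon$-equilibria throughout the class, from arbitrary states, if and only if every game in it has an *$\varepsilon$-pseudo-potential*. The same condition characterizes the games that admit any protocol tolerating stuck agents (Theorem 1).

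**Time averages do not help.** With perfect observation, regret matching approaches the correlated equilibria of every game (Hart & Mas-Colell, 2000). For the rules and classes above, with unique best responses, even approaching the coarse correlated equilibria requires a pseudo-potential (Theorem 2).

**Optimal accuracy and a polynomial rate.** Agents who know $\delta$ can reach accuracy $\delta$, which is optimal in the worst case (Corollary 1). With bounded costs, accuracy $\delta+\gamma$ takes polynomially many communication epochs, and approximate local search can replace exact best responses at an additive loss (Theorem 3). In contrast, every rule of the above kind that is exact on potential games can be held far from equilibrium by an arbitrarily small perturbation (Proposition 1).

**A threshold for finite memory.** If outages at time $t$ last $o(\log t)$ steps, one finite-state rule learns every game with a pure equilibrium. If they may last $O(\log t)$ steps, finite-state rules learn only those closed classes that consist of pseudo-potential games (Theorem 4).

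## 2 RELATED WORK

**Decentralized learning and communication.** Inertial best response and fictitious play have been analyzed over networks by Swenson et al. (2018), Aydın et al. (2021), Aydın & Eksin (2022) and Anonymous (2026). These works give sufficient conditions for particular algorithms. We take our setting from the last of them, but use none of its theorems.

**Uncoupled and asynchronous dynamics.** Hart & Mas-Colell (2006) and Jaggard et al. (2014) determine how much recall uncoupled rules need under perfect observation. The device of changing the other agents' costs while keeping one agent's cost fixed comes from that literature. Nisan et al. (2008) and Engelberg et al. (2013) study best-response dynamics under adversarial schedules. Jaggard et al. (2017) prove non-convergence for deterministic bounded-recall rules that ignore their own past actions. Our necessity results allow randomization and unlimited memory, and are matched by an algorithm.

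**Potentials.** Exact potentials are due to Monderer & Shapley (1996), best-response potentials to Voorneveld (2000), and pseudo-potentials to Dubey et al. (2006). Lemma 1 is a variant of the cycle criteria of Voorneveld (2000) and Schipper (2004). It is known that ignoring small improvements makes sequential, fully informed dynamics converge in near-potential games; see Rokade et al. (2025).

**Proof techniques.** The confusion of a slow agent with a faulty one underlies Fischer et al. (1985). Our locking arguments are probabilistic versions of the locking sequences of Blum & Blum (1975). Acting with small probability to avoid conflicting updates is used by Chor et al. (1994) and, in games, by Penna & Viennot (2016). Theorem 4 uses end components (de Alfaro, 1997) and adapts the rule of Hart & Mas-Colell (2006).

## 3 NEAR-POTENTIAL AND PSEUDO-POTENTIAL GAMES

Fix agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, and finite nonempty decision sets $\mathcal X_i$, such as the feasible sets of binary programs. A game $\Gamma$ consists of costs $c_i:\mathcal X\to\mathbb R$ on $\mathcal X=\prod_i\mathcal X_i$. For $\varepsilon\ge0$, define the regret and the set of $\varepsilon$-best responses by

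$$r_i(x)=c_i(x)-\min_{b\in\mathcal X_i}c_i(b,x_{-i}),\qquad B_i^\varepsilon(x_{-i})=\{b\in\mathcal X_i:r_i(b,x_{-i})\le\varepsilon\}.$$

The *Nash gap* of $x$ is $\max_i r_i(x)$. Let $\mathcal X_\varepsilon$ be the set of pure $\varepsilon$-equilibria, that is, of profiles with gap at most $\varepsilon$.

The game is *$\delta$-near-potential* if some $\Phi:\mathcal X\to\mathbb R$ satisfies

$$\big|c_i(b,x_{-i})-c_i(x)-\Phi(b,x_{-i})+\Phi(x)\big|\le\delta\qquad\text{for all }i,x,b.\tag{1}$$

For $\delta=0$ it is an exact potential game.

**Definition 1 ($\varepsilon$-pseudo-potential).** A function $\Psi:\mathcal X\to\mathbb R$ is an *$\varepsilon$-pseudo-potential* if

$$\arg\min_{b\in\mathcal X_i}\Psi(b,x_{-i})\subseteq B_i^\varepsilon(x_{-i})\qquad\text{for all }i\text{ and }x_{-i}.$$

For $\varepsilon=0$ this is the pseudo-potential of Dubey et al. (2006).

**Definition 2 (Closed class).** To *commit* agent $j$ to $z_j$ is to replace $c_j$ by a cost for which $B_j^\varepsilon(x_{-j})=\{z_j\}$ for all $x_{-j}$. A class $\mathcal C$ of games on $\mathcal X$ is *$\varepsilon$-closed* if, in every game of $\mathcal C$, every agent can be committed to each of its decisions in some way that gives another game of $\mathcal C$.

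A large private penalty $M\cdot\mathbf 1\{x_j\ne z_j\}$ commits agent $j$. Hence exact potential games and $\delta$-near-potential games form closed classes. So do the games with an $\varepsilon$-pseudo-potential, since the same penalty can be added to $\Psi$.

## 4 DECENTRALIZED LEARNING OVER ADVERSARIAL NETWORKS

In a *protocol*, each agent has a state in a standard Borel space. The state determines its decision $x_i(t)$ and possibly a message. At step $t$, the *environment* activates a set $\mathcal E_t$ of links $(j,i)$, $j\ne i$. For each active link, agent $i$ receives a *report* containing $j$, $x_j(t)$ and $j$'s message. Each agent then computes its next state from $t$, its state, its reports and fresh private randomness.

The environment may randomize and sees all past and present states, but not the agents' future random draws. Links can therefore depend on decisions, as they do under jamming or when a vehicle's target determines who is in range. A run is *persistent* if every link is active infinitely often.

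Agents that start correctly, never fail and can send anything may simply exchange their cost functions. We consider two standard ways of excluding this solution.

**Definition 3 (Learning from observation).** An *observation rule* sends no messages besides decisions and is uncoupled: agent $i$'s state space and program depend on the game only through $c_i$. It *$\varepsilon$-learns* $\Gamma$ if, for all starting times, initial states and environments, almost every persistent run satisfies $x(t)\in\mathcal X_\varepsilon$ for all large $t$.

Convergence from arbitrary states is called self-stabilization. In the second model we drop it, allow arbitrary messages, and let the protocol depend on the whole game. In exchange, the environment may *stall* any agent at any step by replacing its decision with one of its own choosing. The stalled agent's program is not notified and keeps running.

**Definition 4 (Resilience).** For nonempty $I\subseteq\mathcal N$, a run is *$I$-regular* if every link into $I$ is active infinitely often and, from some time on, exactly the agents outside $I$ are stalled, at constant decisions. A protocol with prescribed initial states is *$\varepsilon$-resilient for $I$* if, in every environment, almost every $I$-regular run satisfies $r_i(x(t))\le\varepsilon$ for all $i\in I$ and all large $t$. It is *$\varepsilon$-resilient* if this holds for every $I$.

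### 4.1 Local Search with Inertia

The following observation rule reconsiders a decision only after hearing anew from everyone, and even then rarely. Agent $i$ stores its decision $x_i$, a view $v\in\mathcal X_{-i}$ and a checklist $H\subseteq\mathcal N\setminus\{i\}$.

**Algorithm 1** Inertial search for agent $i$

```
Input: revision probability 0 < q ≤ 1/(2N); randomized routine Search
at every step:
    for each report (j, x_j) received:  v_j ← x_j;  H ← H ∪ {j}
    if H contains every other agent:
        H ← ∅
        with probability q:  x_i ← Search(x_i, v)
```

## 5 CONVERGENCE ANALYSIS

We use one of two conditions on the search routine. All proofs are in Appendix A.

**Assumption 1 (Exploring search).** If $x_i\in B_i^\varepsilon(v)$, Search returns $x_i$. Otherwise it returns each element of $B_i^\varepsilon(v)$ with probability at least $\kappa>0$.

For example, draw two uniform decisions, and move to the second if the first improves on $x_i$ by more than $\varepsilon$.

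**Assumption 2 (Improving search).** Search returns either $x_i$ or a decision that lowers $c_i(\cdot,v)$ by more than $\varepsilon$. For some $\varepsilon'\ge\varepsilon$ and $\rho>0$, it does the latter with probability at least $\rho$ whenever $r_i(x_i,v)>\varepsilon'$.

Any heuristic that comes within $\varepsilon'-\varepsilon$ of the minimum with probability $\rho$ provides such a routine.

**Theorem 1 (Characterization).** *Let $\varepsilon\ge0$.*

*(a) Let $\mathcal C$ be $\varepsilon$-closed. Some observation rule $\varepsilon$-learns every game in $\mathcal C$ if and only if every game in $\mathcal C$ has an $\varepsilon$-pseudo-potential.*

*(b) A game admits an $\varepsilon$-resilient protocol if and only if it has an $\varepsilon$-pseudo-potential.*

*When these conditions hold, Algorithm 1 under Assumption 1 meets both requirements, and its play is eventually constant on almost every persistent or $I$-regular run, respectively.*

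Thus the games with an $\varepsilon$-pseudo-potential form the largest learnable closed class.

**Corollary 1 (Best attainable accuracy).** *The smallest $\varepsilon$ for which $\Gamma$ admits an $\varepsilon$-resilient protocol is*

$$\varepsilon^\star(\Gamma)=\min_{\Psi}\ \max\{r_i(x):\ i\in\mathcal N,\ x\in\mathcal X,\ x_i\in\arg\min\Psi(\cdot,x_{-i})\}.$$

*If $\Gamma$ is $\delta$-near-potential, then $\varepsilon^\star(\Gamma)\le\delta$, and equality can hold. Algorithm 1 under Assumption 1 with $\varepsilon=\delta$ then $\delta$-learns $\Gamma$.*

The margin condition of Anonymous (2026, Assumption 4) implies $\mathcal X_\delta=\mathcal X_0$. Under it, the algorithm therefore stops at an exact equilibrium, whether or not equilibria are strict.

Next we weaken the goal. A distribution $\mu$ on $\mathcal X$ is a *coarse correlated equilibrium* (CCE) if $\mathbb E_\mu c_i(x)\le\mathbb E_\mu c_i(b,x_{-i})$ for all $i$ and $b$. A rule *learns $\Gamma$ on average* if, with the quantifiers of Definition 3, the distance from the empirical distribution of play to the set of CCE tends to zero.

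**Theorem 2 (Time averages).** *Let $\mathcal C$ be a $0$-closed class of games with unique best responses. Some observation rule learns every game in $\mathcal C$ on average if and only if every game in $\mathcal C$ has a pseudo-potential.*

To measure speed, divide time into consecutive *epochs*, each ending as soon as every link has been active in it.

**Theorem 3 (Rate).** *Let $\Gamma$ be $\delta$-near-potential with costs in $[0,1]$, and let $\varepsilon=\delta+\gamma\le1$ with $\gamma>0$. Run Algorithm 1 under Assumption 2 with $q=\gamma/(4N)$, from any states, in an almost surely persistent environment without stalls. Then play almost surely stops in $\mathcal X_{\varepsilon'}$, after at most $5N/\gamma$ changes of decision in expectation. The expected number of epochs containing a time with $x(t)\notin\mathcal X_{\varepsilon'}$ is at most*

$$\frac{50N^2}{\rho\gamma^2}.$$

*If $\varepsilon'=\varepsilon$, the same bound holds for the expected number of epochs until play stops.*

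Finally, let $L(t)$ be the least $\ell$ such that every link is active during $[t,t+\ell)$. A rule is *finite-state* if its state spaces are finite and its transitions do not depend on $t$.

**Theorem 4 (Logarithmic outages).** *(a) Suppose a finite-state observation rule does not $\varepsilon$-learn $\Gamma$. Then, for some initial states and environment, almost surely $L(t)=O(\log t)$ and play is outside $\mathcal X_\varepsilon$ for a positive fraction of the time. Moreover, for each $p<1$ there is $\ell$ such that $\mathbb P(L(t)\le\ell\mid\text{past})\ge p$ for all $t$.*

*(b) There is a finite-state observation rule that, in every game with $\mathcal X_\varepsilon\neq\emptyset$, from any states and in any environment without stalls, stops in $\mathcal X_\varepsilon$ on almost every run with $L(t)=o(\log t)$.*

**Multi-hop networks.** Suppose agents share a clock and forward the newest correctly time-stamped decision they know for each agent. Agent $i$ adds $j$ to its checklist only when the stamp is later than the last time it emptied the list. Without stalls, our convergence proofs then apply unchanged, with time-respecting paths in place of links. Under Assumptions 2–3 of Anonymous (2026), such paths occur infinitely often by the conditional Borel–Cantelli lemma. Hence the positive results also cover that network model.

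## 6 A THREE-AGENT EXAMPLE

Three agents each choose one bit and want to agree. Each cares slightly more about its predecessor. With indices modulo 3 and $\delta>0$,

$$c_i(x)=(1+\delta)\,\mathbf 1\{x_i\ne x_{i-1}\}+\mathbf 1\{x_i\ne x_{i+1}\}.\tag{2}$$

This game is $\delta$-near-potential, with $\Phi$ the number of disagreeing pairs. It is also supermodular. Its pure equilibria $000$ and $111$ are strict, and every other profile is one best response away from one of them.

**Proposition 1 (Exactness excludes robustness).** *Suppose an observation rule $0$-learns every exact potential game on $\{0,1\}^3$. For all $\delta,\eta>0$ there are a starting time, initial states and a deterministic persistent link schedule under which, with probability at least $1-\eta$, the Nash gap in game (2) equals $2+\delta$ at every step.*

Such a rule therefore has no error bound that vanishes with $\delta$, not even $\delta|\mathcal X|$. Algorithm 1 under Assumption 1, with any $\varepsilon\in[\delta,2+\delta)$, stops at an exact equilibrium of the same game.

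## 7 CONCLUSION

Under adaptive and merely persistent communication, a pseudo-potential is necessary and sufficient both for self-stabilizing learning from observation in closed classes and for tolerating stuck agents. A simple inertial search attains this limit.

The necessity proofs use the freedom of our environments. We have not characterized learnability when links must be independent of play, when only a few agents may stall, or, for rules with unlimited memory, under a prescribed lower bound on link probabilities. We do not know whether the rate in Theorem 3 is optimal.

## A PROOFS AND ANALYSIS

### A.1 Preliminaries

Each agent uses one independent uniform random variable per step, which we call its coin. Runs under different environments are built on the same coins, so they can be compared on one probability space. The profile *displayed* at time $t$ is $x(t)$, after any stalls.

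We use the Borel–Cantelli lemma, its conditional form, Lévy's zero–one law, and the following case of Fatou's lemma:

$$\mathbb P(H_k)\ge\eta\text{ for all }k\quad\Longrightarrow\quad\mathbb P(H_k\text{ infinitely often})\ge\eta.\tag{3}$$

Definition 3 would be unchanged if only surely persistent environments were allowed. Indeed, suppose persistent failing runs have probability $p>0$. Choose deadlines $u_0<u_1<\cdots$ so that the persistent runs missing some link in $[u_k,u_{k+1})$ have probability at most $p2^{-k-2}$. Activate all links forever after the first missed deadline. Failure still has probability at least $p/2$.

**Splicing.** Let several runs of one observation rule, possibly in different games, proceed side by side on independent coins. Their links and stalls may depend on their joint past. Select one copy of each agent. The selection is *consistent from $t_1$* if, at all times $t\ge t_1$:

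- no selected copy is stalled;
- every report received by a selected copy shows the current decision of the selected copy of its sender.

On this event, the selected copies coincide with a run, started at $t_1$, of the game formed by their costs. The environment of that run simulates all unselected copies and stops delivering reports at the first inconsistency. This step uses all three features of Definition 3: uncoupledness, the absence of messages, and arbitrary initial states.

### A.2 Intermediate Results

An *$\varepsilon$-trap* is a nonempty set $T\subseteq\mathcal X$ in which each $y$ has a designated agent $i=i(y)$ such that

$$r_i(y)>\varepsilon\qquad\text{and}\qquad(b,y_{-i})\in T\ \text{ for all }b\in B_i^\varepsilon(y_{-i}).$$

**Lemma 1 (Traps).** *A game has an $\varepsilon$-pseudo-potential if and only if it has no $\varepsilon$-trap.*

*Proof.* Suppose both $\Psi$ and $T$ exist. Let $y$ minimize $\Psi$ on $T$, put $i=i(y)$, and let $b$ minimize $\Psi(\cdot,y_{-i})$. Then $(b,y_{-i})\in T$. Since $y_i\notin B_i^\varepsilon(y_{-i})$, the decision $y_i$ is not a minimizer. Hence $\Psi(b,y_{-i})<\Psi(y)$, a contradiction.

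Conversely, suppose there is no trap. Then every nonempty $T$ contains a profile at which each agent with regret above $\varepsilon$ has an $\varepsilon$-best response leading out of $T$. Starting from $T=\mathcal X$, remove such profiles one at a time, and let $\Psi(y)$ be the step at which $y$ is removed. If $r_i(y)>\varepsilon$, some $(b,y_{-i})$ was removed before $y$. So $y_i$ does not minimize $\Psi(\cdot,y_{-i})$. □

**Lemma 2 (Locking).** *Fix a rule, a game and initial states at time $0$, and allow no stalls. Let $A_t$ be a condition on $x(0),\dots,x(t)$. Suppose that in every environment, almost every persistent run satisfies $A_t$ for all large $t$. Then for each $\eta>0$ and all large $t_1$, there is an environment on $[0,t_1)$ such that every continuation of it satisfies*

$$\mathbb P(A_t\text{ for all }t\ge t_1)\ge1-\eta.$$

*Proof.* The property passes to extensions, so it suffices to find one $t_1$. If there is none, every finite environment has a finite extension during which some $A_t$ fails with probability greater than $\eta$. Concatenate such extensions, following each by a step with all links active. The resulting environment is persistent. By (3), $A_t$ fails infinitely often with probability at least $\eta$, a contradiction. □

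**Lemma 3 (Learning implies resilience).** *If an observation rule $\varepsilon$-learns every game in an $\varepsilon$-closed class $\mathcal C$, then it is $\varepsilon$-resilient in every $\Gamma\in\mathcal C$, from any initial states.*

*Proof.* Suppose resilience fails for $I$ in some environment. Call its run the main run, and put $S=\mathcal N\setminus I$. By countable additivity, there are a time $t_0$ and a profile $w$, with $r_i(w)>\varepsilon$ for some $i\in I$, such that the following event $F$ has positive probability:

- from $t_0$ on, exactly the agents of $S$ are stalled, at $w_S$;
- every link into $I$ is active infinitely often;
- $w$ is displayed infinitely often.

Commit the agents of $S$ to $w_S$ to obtain $\Gamma'\in\mathcal C$. Then commit those of $I$ to $w_I$ to obtain $\Gamma''\in\mathcal C$, whose only pure $\varepsilon$-equilibrium is $w$.

Prepare a second run, in $\Gamma''$, by Lemma 2, with $A_t=\{x(t)=w\}$, $\eta<\mathbb P(F)$ and $t_1\ge t_0$. From $t_1$ on, activate all its links when the main run displays $w$, and none otherwise. With probability at least $\mathbb P(F)-\eta>0$, the event $F$ occurs and the second run displays $w$ at all times $t\ge t_1$.

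Select the agents of $I$ from the main run and those of $S$ from the second run. On the event just described, this selection is consistent from $t_1$. Indeed, the copies of $S$ in both runs display $w_S$, and the selected copies of $S$ receive reports only when both runs display $w$. Splicing gives, with positive probability, a persistent run of $\Gamma'$ that displays $w$ infinitely often. But $w$ is not an $\varepsilon$-equilibrium of $\Gamma'$. □

**Lemma 4 (Forcing best responses).** *Suppose a protocol is $\varepsilon$-resilient for every singleton $I$. Let $T$ be an $\varepsilon$-trap, $y^0\in T$ and $\eta>0$. There are an environment, deterministic times $0=t_0<t_1<\cdots$, and profiles $y^n\in T$ determined by the states up to $t_n$, with the following properties. Write $i_n=i(y^n)$ and $B_n=B^\varepsilon_{i_n}(y^n_{-i_n})$, and call $[t_n,t_{n+1})$ phase $n$.*

1. *$y^{n+1}=(b,y^n_{-i_n})$ for some $b\in B_n$.*
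2. *In phase $n$, exactly the agents outside $\{i_0,\dots,i_n\}$ are stalled, at their decisions in $y^0$. Only the links into $i_n$ are activated, all at once, and only when the other agents display $y^n_{-i_n}$.*
3. *With probability at least $1-\eta$, the following hold for every $n$: links are activated in phase $n$; $y^{n+1}$ is displayed in phase $n$; and $i_n$ plays in $B_n$ from $t_{n+1}$ until its next phase, if any.*

*If $B^\varepsilon_{i(y)}(y_{-i(y)})$ is a singleton for all $y\in T$, the links and stalls can be fixed in advance, with property 2 holding on the event in property 3.*

*Proof.* Choose $\eta_n>0$ with $4\sum_n\eta_n\le\eta$. Suppose the environment has been defined before $t_n$. The *frozen run* continues from $t_n$ with no active links and unchanged stalls. Let $R_n$ be the event that the frozen run displays $y^n$ infinitely often. Initially all agents are stalled at $y^0$, so $R_0$ is certain.

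At $t_n$, release $i=i_n$ if it is still stalled. The other agents receive nothing in this phase. Let $G$ be the set of times $t\ge t_n$ at which they display $y^n_{-i}$ in the frozen run. It is infinite on $R_n$. For a deterministic set $D\subseteq[t_n,\infty)$, let *run $D$* be the continuation that activates the links into $i$ at the times in $D\cap G$, and no others. The other agents behave in run $D$ exactly as in the frozen run.

*Step 1: infinitely many reports force a response.* We claim that, almost surely,

$$|D\cap G|=\infty\quad\Longrightarrow\quad x_i(t)\in B_n\text{ for all large }t\text{ in run }D.\tag{4}$$

Modify run $D$ by stalling every $j\ne i$ at $y^n_j$ from $t_n$ on. Keep the same link times, which the environment can compute from the states. Neither the states of these agents nor the delivered reports change, so agent $i$ behaves as before. The modified run is $\{i\}$-regular when $D\cap G$ is infinite. Resilience gives (4).

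*Step 2: finitely many reports suffice.* Put $v_0=t_n$ and $D_{-1}=\emptyset$. Given $v_k$, choose $u_k>v_k$ with

$$\mathbb P\big(R_n,\ G\cap[v_k,u_k)=\emptyset\big)\le2^{-k}\eta_n,$$

and let $D_k=D_{k-1}\cup[v_k,u_k)$. Stop if, in run $D_k$,

$$\mathbb P\big(R_n,\ x_i(t)\notin B_n\text{ for some }t\ge u_k\big)\le\eta_n.$$

Otherwise choose $v_{k+1}>u_k$ so that this probability still exceeds $\eta_n$ when $t$ is restricted to $[u_k,v_{k+1}]$.

Suppose the construction never stops, and let $D=\bigcup_kD_k$. Runs $D$ and $D_k$ have the same states up to time $v_{k+1}$. By Borel–Cantelli, $D\cap G$ is almost surely infinite on $R_n$. By (3), with probability at least $\eta_n$, the event $R_n$ occurs and $x_i(t)\notin B_n$ infinitely often. This contradicts (4).

We thus obtain a finite $D$ and a time $u>\max D$ with the following property. Outside a subset of $R_n$ of probability at most $2\eta_n$, the event $R_n$ implies that $D\cap G\neq\emptyset$ and that $x_i(t)\in B_n$ for all $t\ge u$ in run $D$.

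*Step 3: choosing the next profile.* When this happens, run $D$ displays some profile in $\{(b,y^n_{-i}):b\in B_n\}\subseteq T$ infinitely often. Let $Y$ be the first such profile in a fixed order, or the first element of the set if there is none.

Let $y^{n+1}$ be a most likely value of $Y$ given the states up to a time $u'\ge u$. By Lévy's zero–one law, $\mathbb P(y^{n+1}\ne Y)\le\eta_n$ for a large deterministic $u'$. Choose $t_{n+1}>u'$ so large that the probability that $y^{n+1}$ is displayed infinitely often, but not in $[t_n,t_{n+1})$, is at most $\eta_n$.

Use run $D$ in phase $n$. The run frozen at $t_{n+1}$ is then run $D$ itself. Outside a set of probability $4\eta_n$, the event $R_n$ implies both $R_{n+1}$ and the assertions of property 3 for phase $n$. A union bound proves property 3.

Under the singleton hypothesis, the sequence $y^n$ is deterministic. On the event in property 3, the agents other than $i_n$ display $y^n_{-i_n}$ throughout phase $n$. Activating the links at all times in $D$ therefore produces the same run on that event. □

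We turn to Algorithm 1. Suppose that from time $t_0$ on, exactly the agents outside $I$ are stalled, at constant decisions. The case $I=\mathcal N$ has no stalls.

A *completion* occurs when an agent of $I$ empties its checklist at a time $t\ge t_0$. It is a *move* if the agent changes its decision. Order completions by time and then by agent. A *stretch* consists of the completions after one move, up to and including the next. The first stretch starts at $t_0$, and the last may have no end.

The *profile of a stretch* is the profile $\xi$ produced by all earlier moves. A completion by $i$ is *fresh* if its view equals $\xi_{-i}$, and *stale* otherwise.

**Lemma 5 (Stale moves are rare).** *Within a stretch, every completion of an agent after its first is fresh. Conditionally on the past at the start of a stretch, the probability that it ends in a stale move is at most $Nq$.*

*Proof.* Let $t<t'$ be consecutive completion times of $i$ in one stretch. Every entry of its view at $t'$ equals $x_j(s)$ for some $s\in(t,t']$. The profile $x(s)$ reflects exactly the moves made before time $s$. The moves preceding the stretch occur by time $t$, and all others occur at time $t'$ or later. Hence $x(s)=\xi$.

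A stretch thus has at most $N$ stale completions. Reveal the coins in the order of completions. Whether a completion is stale is known before its coin is revealed, and it becomes a move with conditional probability at most $q$. □

### A.3 Proofs of Theorem 1 and Corollary 1

*Necessity in (b).* Suppose a resilient protocol exists but no $\varepsilon$-pseudo-potential does. Lemma 1 gives a trap. Apply Lemma 4 with $\eta=1/2$.

By countable additivity, there are a deterministic nonempty set $I$, an index $n_0$ and decisions $z$ of the agents outside $I$ such that, with positive probability:

- property 3 holds;
- $i_n\in I$ for all $n\ge n_0$;
- each agent of $I$ has a phase before $n_0$ and infinitely many afterwards;
- $y^n$ agrees with $z$ outside $I$ for all $n\ge n_0$.

Modify the environment by also stalling the agents outside $I$ at $z$ from $t_{n_0}$ on. Everything else is computed from the states as before. On the above event, every report delivered from those agents already showed $z$. So no delivered report and no state changes.

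On this event the modified run is $I$-regular. For every $n\ge n_0$ it displays $y^{n+1}$ in phase $n$, and agent $i_{n+1}\in I$ has regret above $\varepsilon$ there. This contradicts resilience.

*Necessity in (a).* Combine Lemma 3 with necessity in (b).

*Sufficiency.* Let $\Psi$ be an $\varepsilon$-pseudo-potential. It suffices to work in the setting of Lemma 5, from arbitrary states at $t_0$. Indeed, every $I$-regular run agrees with a run of one of countably many modified environments that fix the stalls from some $t_0$ on.

Call a move by $i$ *good* if it is fresh and goes to a minimizer of $\Psi(\cdot,\xi_{-i})$. Call all other moves *bad*. A fresh move requires $r_i(\xi)>\varepsilon$, so a good move strictly decreases $\Psi$. There cannot be $|\mathcal X|$ consecutive good moves.

A fresh completion with $r_i(\xi)>\varepsilon$ is a move with probability at most $q$, and a good move with probability at least $q\kappa$. Let $p\le Nq\le1/2$ be the conditional probability that a stretch ends in a stale move. The conditional probability that it ends in a bad move is then at most

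$$p+(1-\kappa)(1-p)\le1-\kappa/2.$$

Hence, from the start of any stretch, fewer than $|\mathcal X|$ further moves occur with conditional probability at least $(\kappa/2)^{|\mathcal X|}$. The number of moves is therefore almost surely finite.

If all links into $I$ are active infinitely often, every $i\in I$ has infinitely many fresh completions in the final stretch. If its regret there exceeded $\varepsilon$, each would be a move with conditional probability at least $q\kappa$. By the conditional Borel–Cantelli lemma, this event has probability zero. □

*Proof of Corollary 1.* The formula restates Theorem 1(b). The minimum is attained because only the ordering of the values of $\Psi$ matters. If $x_i$ minimizes $\Phi(\cdot,x_{-i})$, then (1) gives $r_i(x)\le\delta$. So $\Phi$ is a $\delta$-pseudo-potential. Matching pennies with costs in $\{0,\delta\}$ satisfies (1) with $\Phi=0$ and has Nash gap $\delta$ at every profile. □

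### A.4 Proof of Theorem 2

Sufficiency follows from Theorem 1. For necessity, suppose a rule learns $\mathcal C$ on average and some game in $\mathcal C$ has a $0$-trap. Following the designated agents' best responses inside the trap produces a cycle.

Commit each agent that does not move on the cycle to its decision there, obtaining $\Gamma'\in\mathcal C$. Insert into the cycle one step for each such agent, in which it keeps its decision. We obtain a periodic sequence $(y^n,i_n)$ such that:

- every agent occurs among the $i_n$;
- $y^{n+1}$ results from the unique best response of $i_n$ to $y^n_{-i_n}$ in $\Gamma'$;
- no $y^n$ is an equilibrium of $\Gamma'$.

The set of CCE is closed and contains no point mass at any $y^n$. So for some $\theta\in(0,1/(2N))$, the distributions giving mass at least $1-2N\theta$ to some $y^n$ are at positive distance from it.

We build a main run of $\Gamma'$ in phases, with stalls and frozen runs as in Lemma 4. Now let $R_n$ be the event that, in the run frozen at $t_n$, each agent $j$ displays $y^n_j$ on a set of times of lower density at least $1-\theta$. Again $R_0$ is certain. Choose $\eta_n>0$ with $4\sum_n\eta_n\le1/2$.

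Fix $n$, and write $i=i_n$, $z=y^n_{-i}$ and $b=y^{n+1}_i$. Release $i$ at $t_n$ if it is stalled.

*Auxiliary runs.* Commit the agents other than $i$ to $z$, obtaining $\Gamma^z\in\mathcal C$. For each $a\in\mathcal X_i$, also commit $i$ to $a$, obtaining $\Gamma^{a,z}\in\mathcal C$. A CCE gives probability one to a strictly dominant decision. So the only CCE of these games are the point masses at $(b,z)$ and $(a,z)$, respectively.

For each $a$, prepare a run of $\Gamma^{a,z}$, called *copy $a$*, by Lemma 2. Use a common time $v_0\ge t_n$, error $\eta_n/(2|\mathcal X_i|)$, and the condition that $(a,z)$ has frequency at least $1-1/(4|\mathcal X_i|)$ up to time $t$. A *violation* is a failure of one of these conditions at a time $t\ge v_0$. However the copies are continued, a violation has probability at most $\eta_n/2$.

From $v_0$ on, activate all links of copy $a$ when it displays $(a,z)$ and agent $i$ of the main run displays $a$. Activate none of its links otherwise.

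For deterministic $D\subseteq[v_0,\infty)$, *run $D$* activates the links into $i$ in the main run at those $t\in D$ when the other main agents display $z$ and every copy $a$ displays $(a,z)$. Call this a *delivery*. No other links of the main run are activated from $t_n$ on. On $R_n$, if there is no violation, these two display conditions hold on sets of lower density at least $1/2$ and $3/4$. They therefore hold together infinitely often.

*Finitely many deliveries suffice.* Put $D_{-1}=\emptyset$. Given $v_k$ and $D_{k-1}$, apply the last observation to run $D_{k-1}\cup[v_k,\infty)$. It gives $u_k>v_k$ such that, in run $D_k=D_{k-1}\cup[v_k,u_k)$,

$$\mathbb P\big(R_n,\text{ no violation before }u_k,\text{ no delivery in }[v_k,u_k)\big)\le2^{-k}\eta_n.\tag{5}$$

Stop if, in run $D_k$, the probability that $R_n$ occurs and $i$ displays $b$ with lower density below $1-\theta$ is at most $\eta_n$. Otherwise choose $v_{k+1}>u_k$ so that, with probability greater than $\eta_n$, the event $R_n$ occurs and the frequency of $b$ is below $1-\theta$ at some time in $[u_k,v_{k+1}]$.

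Suppose this never stops, and consider run $\bigcup_kD_k$. By (3), (5) and Borel–Cantelli, with probability at least $\eta_n/2$ there is no violation, there are infinitely many deliveries, and the frequency of $b$ does not tend to one.

On a subevent of positive probability, agent $i$ displays some fixed $a$ with upper density at least $1/|\mathcal X_i|$. The links of copy $a$ are then active infinitely often. Select $i$ from the main run and all other agents from copy $a$. The activation conditions make this selection consistent from $v_0$. Splicing gives, with positive probability, a persistent run of $\Gamma^z$ whose empirical distribution does not approach its only CCE. This is a contradiction.

*Completing the phase.* The construction therefore stops at some $D_k$, which we use in phase $n$. Outside a set of probability $3\eta_n$, the event $R_n$ implies that a delivery occurs and that $R_{n+1}$ holds. On $R_{n+1}$, the profile $y^{n+1}$ has lower density at least $1-N\theta$ in run $D_k$. Choose $t_{n+1}\ge u_k$ so large that, outside a further set of probability $\eta_n$, its frequency on $[0,t_{n+1})$ is at least $1-2N\theta$.

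With probability at least $1/2$, all phases succeed. No agent is stalled after the first period, so we may start the run there, with the states it has reached. With probability at least $1/2$ this run is persistent and its empirical distribution does not approach the CCE of $\Gamma'$. This contradicts the choice of the rule. □

### A.5 Proof of Theorem 3

Let $M$ be the number of moves, let $M_n=\min(M,n)$, and let $S_n$ count the stale moves among the first $M_n$. By Lemma 5,

$$\mathbb ES_n\le Nq\sum_{k=1}^n\mathbb P(M\ge k-1)\le\frac\gamma4\,(1+\mathbb EM_n).$$

By (1), a unilateral change alters $\Phi$ by at most $1+\delta\le2$, so $\max\Phi-\min\Phi\le2N$. A fresh move lowers $\Phi$ by more than $\gamma$. Therefore

$$\gamma(M_n-S_n)-(1+\delta)S_n\le2N.$$

Since $\gamma+1+\delta\le2$, this gives $\gamma M_n\le2N+2S_n$. Taking expectations and letting $n\to\infty$ yields

$$\mathbb EM\le4N/\gamma+1\le5N/\gamma.$$

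Group the epochs into consecutive pairs. Every agent has at least two completions in each pair. Suppose a pair starts at a profile where $r_i>\varepsilon'$. Unless a move occurs earlier in the pair, the second completion of $i$ is fresh, and it is a move with probability at least $q\rho$. So the pair contains a move with conditional probability at least $q\rho$.

The expected number of pairs that start outside $\mathcal X_{\varepsilon'}$ or contain a move is thus at most

$$\Big(\frac1{q\rho}+1\Big)\mathbb EM\le\frac{25N^2}{\rho\gamma^2}.$$

Play lies in $\mathcal X_{\varepsilon'}$ throughout every other pair. This proves the bound on epochs, and shows that the final profile lies in $\mathcal X_{\varepsilon'}$.

If $\varepsilon'=\varepsilon$, consider a pair that starts in $\mathcal X_\varepsilon$ and contains no move. All later completions in its stretch are fresh, and none of them can be a move. So play has already stopped. □

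### A.6 Proof of Theorem 4

*(a)* For a run, let $C$ be the set of pairs $(s,\mathcal E)$, consisting of a joint state and a link set, that occur infinitely often. Almost surely $C$ has two properties. First, by the conditional Borel–Cantelli lemma, every state that follows a pair of $C$ with positive probability appears in a pair of $C$. Second, any two pairs of $C$ are joined within $C$ by transitions of positive probability, because the run eventually stays in $C$ and keeps visiting all of it.

Take a persistent failing run with these properties. Its set $C$ contains a state whose profile is outside $\mathcal X_\varepsilon$, and its link sets cover all links. Start from a state appearing in $C$. At state $s$, choose $\mathcal E$ uniformly subject to $(s,\mathcal E)\in C$.

The pairs now form an irreducible finite Markov chain on $C$. So play is outside $\mathcal X_\varepsilon$ for a positive fraction of the time. The time needed to visit all of $C$ has an exponential tail, uniformly in the starting state. Hence $\mathbb P(L(t)>\ell\mid\text{past})\le Ke^{-\lambda\ell}$ for some constants $K,\lambda>0$. This gives the last assertion, and Borel–Cantelli gives $L(t)=O(\log t)$.

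*(b)* Each agent stores a decision, a view, and a mood, which is *content* or *restless*. At each step, a restless agent first draws a new decision and mood uniformly. Every agent then records its reports. It becomes restless if a report changed its view, or if its decision is not an $\varepsilon$-best response to its view. A configuration with $x\in\mathcal X_\varepsilon$, correct views and only content agents is absorbing.

Fix $x^\star\in\mathcal X_\varepsilon$. Say that the agents *hold* if every restless agent draws its current decision and mood. If every window of $\ell$ steps activates all links, the following draws lead to absorption within $3\ell+3$ steps.

1. Hold for $\ell$ steps. All views are now correct. If $x\in\mathcal X_\varepsilon$, go to step 4.
2. Some agent has regret above $\varepsilon$ and is restless. It changes its decision and stays restless, while the others hold. Then hold for $\ell$ steps. Everyone else sees the change, so all agents are restless.
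3. All agents draw their decisions in $x^\star$ and stay restless. Then hold for $\ell$ steps.
4. All restless agents keep their decisions and become content.

If the network does not cooperate, prescribe holding for the remaining steps. The prescription depends only on the past. In any environment it is followed with conditional probability at least $\beta^{3\ell+3}$, where $\beta=1/(2^N|\mathcal X|)$.

Divide time into intervals starting at $\tau_k\ge2$, where

$$\tau_{k+1}=\tau_k+3\ell_k+3,\qquad\ell_k=\left\lceil\frac{\log\tau_k}{6\log(1/\beta)}\right\rceil.$$

Then $\beta^{3\ell_k+3}\ge\beta^6\tau_k^{-1/2}$ and $\tau_k=O(k\log k)$, so these probabilities have a divergent sum. Almost surely, the prescription is followed in infinitely many intervals. If $L(t)=o(\log t)$, the window condition holds in all but finitely many intervals, and absorption follows. □

### A.7 Proof of Proposition 1

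Exact potential games form a $0$-closed class, and it contains the game in which all three agents have cost $c_i$. By Lemma 3, the rule is $0$-resilient for $\{i\}$ in that game. This property does not depend on the other agents' costs, because an environment can reproduce their decisions by stalling them. It therefore holds in game (2) as well.

In game (2), the unique best response of agent $i$ is $x_{i-1}$. The six nonconstant profiles form a trap, with the cycle

$$100\xrightarrow{2}110\xrightarrow{1}010\xrightarrow{3}011\xrightarrow{2}001\xrightarrow{1}101\xrightarrow{3}100,$$

where each arrow is labeled by the designated agent. At each of these profiles, the agent in the minority has regret $2+\delta$, which is the Nash gap.

Lemma 4 gives a deterministic persistent schedule with no stalls from $t_2$ on. With probability at least $1-\eta$, the agents other than $i_n$ display $y^n_{-i_n}$ throughout every phase $n$. Since decisions are binary, play in that phase then lies in $\{y^n,y^{n+1}\}$. Start the run at $t_2$. By averaging, some deterministic choice of the states at $t_2$ attains the same probability bound. □
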